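# Comparison of Channel Side Information for Block-Memoryless Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Two systems of noisy channel side information (CSI) about the same block-memoryless state are compared. Each system has one observation at the transmitter and one at the receiver, and all alphabets are finite. The worst-case capacity loss from replacing one system by the other, over all block-memoryless channels, is obtained as a finite-dimensional min–max formula. This is done for both causal and non-causal transmitter CSI. The formula gives a necessary and sufficient condition for one system to be at least as good as the other on every such channel. The condition contains Blackwell's garbling order and the less noisy order as special cases, and it holds for pairs of systems that the two together do not explain. For block length one, the systems for which revealing the transmitter CSI to the receiver never increases capacity are also determined.

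## I. INTRODUCTION

Farmanbar and Khandani [1] found the capacity of a block-memoryless (BM) channel with noisy causal CSI at the transmitter (CSIT) and different noisy CSI at the receiver (CSIR). Their formula evaluates one CSI system on one channel. This correspondence asks what a CSI system is worth when the channel is not fixed in advance.

Pilots, quantizers and feedback links are chosen once and then serve many channels. A designer may have to choose, for example, between a coarse state estimate fed back without error and a fine estimate fed back over a noisy link. When is one choice at least as good as the other on every channel? If it is not, how much capacity can be lost?

The capacity for a fixed channel is well understood. Shannon [2] treated causal CSIT, and [3], [4] added noise at both ends. For BM channels, Goldsmith and Médard [5] treated CSIT that is a function of the CSIR, and [1] removed this restriction. The non-causal capacity is given in [6], [7].

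Known comparisons are partial. Jafar [8] showed that extra CSIR is worth at most its entropy, whereas extra CSIT can be worth arbitrarily much. Xu et al. [9] showed that sufficiently noisy CSIT is useless on binary-input channels with perfect CSIR. Yang et al. [10] gave a channel on which the transmitter does better knowing the CSIR than knowing the state.

For statistical decisions, the two questions were answered by Blackwell [11] and Le Cam [12]. Blackwell's theorem has been extended to sequential observations [13] and to two cooperating players [14]. For two players, the criterion is local garbling with shared randomness. Capacity needs a different criterion, because the receiver decodes over many blocks and the transmitter can carry data in its choice of garbling. We know of no earlier characterization for capacity.

We answer both questions for finite alphabets.

- Theorem 1 gives the exact worst-case loss over all BM channels, for causal and for non-causal CSIT.
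- Theorem 2 gives the condition for zero loss. For block length one, this condition is the same for causal and non-causal CSIT.
- Theorem 3 determines, for block length one, exactly when the receiver's ignorance of the CSIT is harmless on every channel. It is a converse to the reduction of [1] to [5].

The worst case is taken over channel alphabets of all finite sizes. For a restricted family of channels, Theorem 1 gives only an upper bound.

The main step is a channel on which the transmitter can gain nothing except by reporting a simulated CSIT. It builds on the modulo-additive channels of Erez and Zamir [15]. A random multiplier, as in universal hashing, prevents the transmitter from cancelling the noise. A minimax argument of the kind used in [11], [12] then yields one simulation that serves all channels.

Random variables are written in upper case, their values in lower case, and alphabets in calligraphic letters. We write $U^i=(U_1,\ldots,U_i)$. Logarithms are natural, $h$ is the binary entropy function, and $A\to B\to C$ denotes a Markov chain.

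## II. CHANNEL MODEL

We use the model of [1] with block length $n_0$. The letters $S,U,V,X,Y$ denote whole blocks of the state, the CSIT, the CSIR, the input and the output. All alphabets are finite.

A *CSI system* $\mathcal P$ is a distribution $p(s,u,v)$. A *channel* $W$ consists of input and output alphabets and transition probabilities $p(y|x,s)$. The triples $(S,U,V)$ of different blocks are independent. Given its input and state, the output of a block is independent of the CSI and of the other blocks.

The decoder observes all outputs and all CSIR. In the *causal setting*, each input symbol depends on the message and on the CSIT up to that time. In the *non-causal setting*, it may depend on the entire CSIT sequence.

A *strategy* is a map $t:\mathcal U^{n_0}\to\mathcal X^{n_0}$. It is causal if its $i$-th component depends only on $u^i$. Let $T$ be a finite random variable whose values label strategies, possibly with repetition, and put $X=T(U)$. We call $T$ *admissible* as follows.

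- In the causal setting, $T$ is independent of $(S,U,V)$ and labels only causal maps.
- In the non-causal setting, $T\to U\to(S,V)$.

In both settings, the capacity $C(W)$ satisfies

$$n_0C(W)=\max_T\,[I(T;Y|V)-I(T;U|V)]=\max_T\,[H(T|U)-H(T|Y,V)],\tag{1}$$

where $T$ is admissible. In the causal setting $I(T;U|V)=0$, and (1) is [1, Theorem 1]. In the non-causal setting, (1) is the formula of [6], [7] applied to blocks.

Let $\mathcal P'$ be a second system $p(s,u',v')$ with the same state distribution, and let $C'(W)$ be its capacity in the same setting. The *worst-case loss* from using $\mathcal P$ in place of $\mathcal P'$ is

$$\delta=\sup_W\,[C'(W)-C(W)].\tag{2}$$

A channel with constant output shows that $\delta\ge0$. We say that $\mathcal P$ *dominates* $\mathcal P'$ if $\delta=0$.

## III. WORST-CASE CAPACITY LOSS

In [11], [13], the better informed observer imitates the other by randomly processing its observation. We describe such processing by a Shannon strategy whose output is a CSIT block.

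A *converter* is an admissible random map $G:\mathcal U^{n_0}\to\mathcal U'^{\,n_0}$ such that $(S,G(U))$ has the distribution of $(S,U')$ in $\mathcal P'$. Given a converter, put

$$U'=G(U),\qquad Z=(S,U'),$$

and let $\mathcal Z$ be the support of $Z$.

A *test* is a conditional distribution $p(a,b|z)$ on finite alphabets. We draw $(A,B)$ from the test and $V'$ from $p(v'|z)$. Given $Z$, these draws are independent of each other and of $(U,V,G)$.

*Theorem 1:* In both settings,

$$n_0\delta=\min_G\,[\Lambda(G)+I(G;U|V)],\tag{3}$$

where the minimum is over converters and

$$\Lambda(G)=\max_{p(a,b|z)}\,[I(A;V'|B)-I(A;V|B)-I(A,B;G|V)].\tag{4}$$

If there is no converter, then $\delta=\infty$. The term $I(G;U|V)$ vanishes in the causal setting. In (4), it suffices that $A$ and $B$ each take $|\mathcal Z|$ values.

*Proof:*

*Cardinalities*: For a distribution $q$ on $\mathcal Z$, and for $L$ equal to $V$, $V'$ or $(V,G)$, define

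$$D_L(q)=D\Big(\sum_z q(z)p_{L|Z}(\cdot|z)\,\Big\|\,p_L\Big).$$

Put $f_0=D_V-D_{V'}$ and $f_1=D_{V,G}-D_{V'}$. Let $q_b$ and $q_{a,b}$ be the posteriors of $Z$ given $B=b$ and given $(A,B)=(a,b)$. The bracket in (4) equals

$$[I(B;V)-I(B;V')]-[I(A,B;V,G)-I(A,B;V')]=\mathbb E f_0(q_B)-\mathbb E f_1(q_{A,B}).\tag{5}$$

Conversely, any convex decompositions $p_Z=\sum_b\lambda_bq_b$ and $q_b=\sum_a\lambda_{a|b}q_{a,b}$ arise from the test $\lambda_b\lambda_{a|b}q_{a,b}(z)/p_Z(z)$.

Keep the posteriors fixed. Optimize the weights $\lambda_{a|b}$ for each $b$, and then the weights $\lambda_b$. Each step is a linear program with $|\mathcal Z|$ equality constraints, so it has an optimum with at most $|\mathcal Z|$ nonzero weights. Relabeling $a$ for each $b$ gives the cardinality bounds. The maximum in (4) exists by compactness.

*Achievability*: Fix a converter $G$ and a channel $W$, and let $T'$ attain (1) for $\mathcal P'$. The transmitter of $\mathcal P$ forms $U'=G(U)$, draws $T'$ from $p(t'|u')$, and sends $T'(U')$. In the causal setting, this draw does not depend on $U'$.

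The pair $T=(G,T')$ is admissible for $\mathcal P$, and $(A,B)=(T',Y)$ is the output of a test. By (1),

$$
\begin{aligned}
n_0C'(W)&=H(A|U')-H(A|B,V'),\\
n_0C(W)&\ge H(G|U)+H(A|U')-H(A|B,V)-H(G|A,B,V).
\end{aligned}
$$

Subtract, and use $H(G|U)=H(G|V)-I(G;U|V)$. This gives

$$
\begin{aligned}
n_0[C'(W)-C(W)]&\le I(A;V'|B)-I(A;V|B)-I(A,B;G|V)+I(G;U|V)\\
&\le\Lambda(G)+I(G;U|V).
\end{aligned}\tag{6}
$$

*Converse*: Let $\mathcal G$ be the set of all admissible random maps $G:\mathcal U^{n_0}\to\mathcal U'^{\,n_0}$, whether or not they are converters. We identify $G$ with $p(g|u)$, so that $\mathcal G$ is compact and convex.

Let $\kappa$ be a test defined on all pairs $(s,u')$. Denote its output by $(A,B)$ when it is applied to $(S,G(U))$, and by $(A',B')$ when it is applied to $(S,U')$ in $\mathcal P'$. Define

$$F(G,\kappa)=H(A,B|V,G)+I(G;U|V)-H(B|V)-H(A'|B',V').\tag{7}$$

If $G$ is a converter, then $\sup_\kappa F(G,\kappa)=\Lambda(G)+I(G;U|V)$.

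If $G$ is not a converter, some pair $z_0$ has larger probability under $(S,G(U))$ than under $(S,U')$, say by $\gamma>0$. Take $B$ constant. Let $A$ be uniform on $N$ values at $z_0$ and constant elsewhere. Then $F\ge\gamma\log N-\log2$, so $\sup_\kappa F=\infty$.

Hence the right side of (3) equals

$$F^*=\min_{G\in\mathcal G}\sup_\kappa F(G,\kappa).$$

The minimum exists because a supremum of continuous functions is lower semicontinuous. We prove $n_0\delta\ge F^*$ in three steps.

*Step 1: Labels and convexity.* Let $T$ be admissible and let $G$ be a function of $T$. The chain rule gives

$$H(A,B|V,T)+I(T;U|V)=H(A,B|U,V,T)+H(U|V)-H(U|A,B,V,T).\tag{8}$$

Given $(U,V)$, the state is independent of $T$. The first term on the right therefore equals $H(A,B|U,V,G)$, which is linear in $p(g|u)$. The last conditional entropy can only increase when $T$ is replaced by $G$. Thus

$$H(A,B|V,T)+I(T;U|V)\ge H(A,B|V,G)+I(G;U|V).\tag{9}$$

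Conditional entropy is concave in the joint distribution. Hence (7), together with (8) for $T=G$, shows that $F(\cdot,\kappa)$ is convex on $\mathcal G$.

*Step 2: A channel for each test.* Fix $\kappa$ and a prime $N\ge|\mathcal A|$, and regard $\mathcal A$ as a subset of the field $\mathbb F_N$. The input alphabet is $\mathcal U'\times\mathbb F_N$. Let $w\in\mathcal U'^{\,n_0}$ be the block of first input components, and let $m$ be the second component of the last input.

The channel draws $(A,B)$ from $\kappa(\cdot|s,w)$. It also draws an independent $\Theta$, uniform on $\mathbb F_N\setminus\{0\}$. The first $n_0-1$ outputs are constant, and the last is

$$Y=(\Theta,\;B,\;\Theta m+A).\tag{10}$$

Call this channel $W_N$. With $\mathcal P'$, send $w=U'$ and an independent uniform $m$. This gives

$$n_0C'(W_N)\ge\log N-H(A'|B',V').\tag{11}$$

With $\mathcal P$, let $T$ be any admissible strategy. It specifies $w=G(U)$ and $m=m_T(U)$, where $G\in\mathcal G$ is a function of $T$. We have

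$$H(Y|V)\le H(\Theta)+H(B|V)+\log N.\tag{12}$$

For a fixed $t$, call $\theta$ *bad* if

$$\theta\,[m_t(u)-m_t(\tilde u)]=\tilde a-a$$

for some $u,\tilde u$ and some $a\ne\tilde a$ in $\mathcal A$. Each such equation has at most one solution $\theta$. If $\Theta$ is not bad, then $(T,Y)$ determines $A$. Therefore

$$H(A|T,Y)\le\epsilon_N:=\frac{|\mathcal U|^{2n_0}|\mathcal A|^2\log|\mathcal A|}{N-1}.$$

Since $\Theta$ is independent of $(T,V,A,B)$,

$$H(Y|V,T)\ge H(A,Y|V,T)-\epsilon_N\ge H(\Theta)+H(A,B|V,T)-\epsilon_N.\tag{13}$$

Substituting (12), (13) and (9) into (1) gives

$$n_0C(W_N)\le\log N+\epsilon_N-\min_{G\in\mathcal G}\,[H(A,B|V,G)+I(G;U|V)-H(B|V)].$$

Subtract this from (11) and let $N\to\infty$. For every test $\kappa$, we obtain

$$n_0\delta\ge\min_{G\in\mathcal G}F(G,\kappa).\tag{14}$$

*Step 3: One test against all maps.* Let $r<F^*$ be real. The open sets $\{G:F(G,\kappa)>r\}$ cover $\mathcal G$. By compactness, there are tests $\kappa_1,\ldots,\kappa_k$ with $\max_jF(G,\kappa_j)>r$ for all $G$.

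The function $\sum_j\lambda_jF(G,\kappa_j)$ is continuous, convex in $G$, and linear in the probability vector $\lambda$. By the minimax theorem, some $\lambda$ makes it exceed $r$ for all $G$.

Let $\kappa$ draw $j$ from $\lambda$, apply $\kappa_j$, and append $j$ to $B$. The entropy of $j$ cancels in (7), so $F(G,\kappa)=\sum_j\lambda_jF(G,\kappa_j)$. By (14), $n_0\delta\ge r$. Letting $r$ increase to $F^*$ completes the proof. ∎

The loss is thus finite exactly when the transmitter can simulate $U'$ from $U$, and do so causally in the causal setting. No amount of CSIR makes up for a failure of this condition.

The next result shows that longer channel memory does not enlarge the loss. In particular, for symbolwise i.i.d. CSI systems, the single-letter formula (3) is the worst-case loss over BM channels of all block lengths.

*Corollary 1:* Group $J$ consecutive blocks of each system into one block, and allow all channels of block length $Jn_0$. Then $\delta$ is unchanged.

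*Proof:* The class of channels grows, so $\delta$ cannot decrease. For the other direction, use an optimal converter independently in each block. In this proof, indices refer to blocks. Since $I(G^J;U^J|V^J)=JI(G;U|V)$, it suffices to show that $\Lambda(G^J)\le J\Lambda(G)$.

For independent pairs $(L_j,V_j')$ and any $\Omega$, the telescoping argument of [16] gives

$$I(\Omega;L^J)-I(\Omega;V'^J)=\sum_{j=1}^J[I(\Omega_j;L_j)-I(\Omega_j;V'_j)],$$

where $\Omega_j=(\Omega,V'^{\,j-1},L_{j+1},\ldots,L_J)$. Apply this to both brackets of (5). The result is a sum of $J$ expressions of the form (5), with

$$B_j=(B,V'^{\,j-1},V_{j+1},\ldots,V_J),\qquad A_j=(A,G_{j+1},\ldots,G_J).$$

Since $(A_j,B_j)\to Z_j\to(V_j,G_j,V_j')$, each term is at most $\Lambda(G)$. ∎

## IV. ORDERING OF CSI SYSTEMS

An observation $L$ of $Z$ is *less noisy* than $V'$ if $I(A;L)\ge I(A;V')$ for every joint distribution of $(A,Z)$, with the two observation channels held fixed [17]. By [18], this holds exactly when $I(Z;L)-I(Z;V')$ is concave in the distribution of $Z$. Equivalently, $D_L-D_{V'}$ is convex. For CSI systems, a convex function need only fit between two such differences.

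We use the common part $K$ of $U$ and $V$ [19]. It is the connected component that contains $(U,V)$ in the bipartite graph with edges $\{(u,v):p(u,v)>0\}$. It is a function of $U$ and also a function of $V$. Every function of $U$ that is determined by $V$ is a function of $K$.

*Theorem 2:* In either setting, $\mathcal P$ dominates $\mathcal P'$ if and only if there are a converter $G$ independent of $(S,U,V)$ and a convex function $c$ such that

$$D_V(q)\le D_{V'}(q)+c(q)\le D_{V,G}(q)\tag{15}$$

for every distribution $q$ on $\mathcal Z$. Consequently, causal dominance implies non-causal dominance. The two are equivalent when $n_0=1$.

*Proof:* A constant test shows that $\Lambda\ge0$. By Theorem 1, dominance means that some converter has $\Lambda(G)=I(G;U|V)=0$.

We first show that such a converter can be taken independent of $(S,U,V)$. Only the non-causal setting needs an argument. There $p(g|u)=p(g|v)$ whenever $p(u,v)>0$, so the conditional distribution of $G$ given $(S,U,V)$ depends only on $K$.

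For each component $k$, draw $G_k$ from $p(g|k)$, independently of everything else. Let $\tilde G$ act as $G_k$ on component $k$. The map $G_K$ has the same joint distribution with $(S,U,V)$ as $G$, and $\tilde G(U)=G_K(U)$. Moreover,

$$I(A,B;\tilde G|V)=I(A,B;(G_k)_k|V)\ge I(A,B;G_K|V).$$

Hence $\tilde G$ is an independent converter with $\Lambda(\tilde G)=0$.

It remains to show that $\Lambda(G)=0$ exactly when some convex $c$ satisfies $f_0\le c\le f_1$. If such a $c$ exists, Jensen's inequality gives

$$\mathbb Ef_0(q_B)\le\mathbb Ec(q_B)\le\mathbb Ec(q_{A,B})\le\mathbb Ef_1(q_{A,B}),$$

so $\Lambda(G)=0$ by (5).

If there is no such $c$, then $f_0$ exceeds the lower convex envelope of $f_1$ somewhere. There is then a convex decomposition $q=\sum_a\lambda_aq_a$ with

$$\gamma:=f_0(q)-\sum_a\lambda_af_1(q_a)>0.$$

Since $p_Z$ is positive on $\mathcal Z$, for small $\epsilon$ we can write $p_Z=\epsilon q+(1-\epsilon)q_\epsilon$, where $q_\epsilon=p_Z+O(\epsilon)$ is a distribution. Each $D_L(q_\epsilon)$ is $O(\epsilon^2)$.

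Let $B$ split $p_Z$ into $q$ and $q_\epsilon$, and let $A$ split only $q$, into the $q_a$. Then (5) equals $\epsilon\gamma+O(\epsilon^2)$, so $\Lambda(G)>0$.

Finally, every causal converter is also a non-causal converter, and for $n_0=1$ every map is causal. ∎

We now recover the two classical orders. Call $U$ *separating* if its distinct values of positive probability give distinct posteriors $p(\cdot|u)$ on the state. A constant $U$ is separating.

*Corollary 2:* The following hold in both settings.

(a) Suppose that $V'$ is constant, or that $V=V'=S$. Then $\delta=0$ if a converter exists, and $\delta=\infty$ otherwise.

(b) Suppose that $(S,U)$ and $(S,U')$ have the same distribution and that $U$ is separating. Then

$$n_0\delta=\max_{p(a,b|s,u)}[I(A;V'|B)-I(A;V|B)].\tag{16}$$

Dominance holds exactly when $V$ is a less noisy observation of $(S,U)$ than $V'$.

*Proof:* (a) The bracket in (4) is nonpositive for every converter. If a converter exists, so does an independent one. In the non-causal setting, it is obtained by drawing $G(u)$ from $p(u'|u)$ separately for each $u$.

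(b) Put $\pi(u)=p(\cdot|u)$. For any converter, $S\to U\to U'$, so $\pi(U')=\mathbb E[\pi(U)|U']$. The vectors $\pi(U')$ and $\pi(U)$ have the same second moment, so they coincide almost surely. Hence $U'=U$.

It follows that $G\to(U,V)\to(A,B)$, and so $I(A,B;G|V)\le I(G;U|V)$. The identity map therefore attains (3), which gives (16). For this map, (15) says that $D_V-D_{V'}$ is convex. ∎

Part (a) is Blackwell's order, in sequential form when the CSIT is causal. The right side of (16) is the one-way secret-key capacity of Ahlswede and Csiszár [20], for a sender holding $(S,U)$, a partner holding $V'$, and an eavesdropper holding $V$.

One might expect the general order to combine the two cases: some converter should make $(V,G)$ less noisy than $V'$. This is sufficient, by taking $c=f_1$ in (15). It is not necessary.

*Example:* Let $n_0=1$ and let $S$ be a fair bit.

- In $\mathcal P$, the CSIT is $S$ seen through a binary symmetric channel with crossover probability $1/10$. There is no CSIR.
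- In $\mathcal P'$, the receiver sees a flag $V'$ that is independent of $S$ and equals $1$ with probability $1/5$. If $V'=1$, then $U'=S$. Otherwise $U'$ is an independent fair bit.

Put $E=S\oplus U'$, so that $\Pr\{E=1\}=2/5$. Let $G$ flip its argument with probability $3/8$ and be the identity otherwise. This is a converter. Both $G$ and $V'$ depend on $Z$ only through $E$.

If $q$ gives probability $2/5+\tau$ to $E=1$, the induced probabilities of a flip and of $V'=1$ are $3/8+25\tau/32$ and $1/5-\tau/3$. Pinsker's inequality and the bound $D\le\chi^2$ give

$$D_{V,G}(q)\ge2\Big(\frac{25}{32}\Big)^2\tau^2\ge\frac{25}{36}\tau^2\ge D_{V'}(q)\ge0=D_V(q).$$

Thus (15) holds with $c=0$, and $\mathcal P$ dominates $\mathcal P'$.

Now take any converter, and move $q$ along the segment from $p_Z$ to $p_Z(\cdot|E=1)$. Every map $g$ has $\Pr\{g(U)\ne S\}>0$, so $D_{V,G}$ has bounded slope on this segment. The probability of $V'=1$ tends to zero, so the slope of $D_{V'}$ tends to $+\infty$. The slope of $f_1$ therefore tends to $-\infty$, and $f_1$ is not convex. Hence no converter makes $(V,G)$ less noisy than $V'$. In particular, $\mathcal P'$ is not a local garbling of $\mathcal P$ with shared randomness.

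*Remark:* Suppose that one triple $(S,U,V)$ is drawn per block and held fixed, as in quasi-static fading. Allow only channels that are memoryless given the state. Then causal dominance, for every $n_0$, is the same as dominance for $n_0=1$.

Indeed, a converter for one symbol serves the whole block with the same $\Lambda$. Conversely, follow $W$ by an erasure channel that passes each symbol with probability $\epsilon$. Two or more symbols of a block survive with probability $O(\epsilon^2)$. By (1), the capacity is therefore $\epsilon$ times the capacity of $W$ for $n_0=1$, up to $O(\epsilon^2)$.

## V. THE COST OF NOISY FEEDBACK

With error-free feedback, the CSIT is a function of the CSIR, and the causal capacity is [5], [1]

$$C=\frac1{n_0}\max_{p(x|u)}I(X;Y|V),\tag{17}$$

where $p(x|u)$ is causal. With noisy feedback, the receiver no longer knows the CSIT. Theorems 1 and 2 measure the resulting loss.

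We use one consequence of Theorem 2 repeatedly. Under dominance, there is an independent converter with $\Lambda(G)=0$. Taking $B$ constant in (4) gives

$$H(A|V,G)\le H(A|V')\quad\text{for every }p(a|z).\tag{18}$$

If $U'$ is a function of $V'$, the choice $A=U'$ gives $H(G(U)|V,G)=0$. In that case $G(U)$ is a function of $(K,G)$.

*Corollary 3:* The following hold in both settings.

(a) If $U$ is separating, the supremum over channels of the capacity gained by revealing $U$ to the receiver is exactly $H(U|V)/n_0$.

(b) Suppose that $K$ is constant, as when all $p(u,v)$ are positive. Then $\mathcal P$ dominates no system whose CSIT is a function of its CSIR and is not independent of the state.

*Proof:* (a) With $V'=(U,V)$, the bracket in (16) is $I(A;U|V,B)\le H(U|V)$. Equality holds for $A=U$ and constant $B$.

(b) Under dominance, $U'=G(U)$ would be a function of $G$ alone, and hence independent of $S$. ∎

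Part (a) shows that the entropy bound of [8] cannot be improved for any separating CSIT. Part (b) shows that feedback with full-support noise, however weak, loses on some channel to any error-free feedback that is informative about the state.

Formula (3) also simplifies when $V=S$ and $V'=(S,U')$. The bracket in (4) is then $I(A,B;U'|S,G)-I(B;U'|S)$, so $\Lambda(G)=H(U'|S,G)$. Consequently,

$$n_0\delta=\begin{cases}\displaystyle\min_G H(G(U)|S,G),&\text{causal setting},\\[2mm] \displaystyle\min_G I(U;G(U)|S),&\text{non-causal setting}.\end{cases}\tag{19}$$

For the second line, note that

$$H(U'|S,G)+I(G;U|S)=I(G,U';U|S)\ge I(U';U|S).$$

Equality holds when $G$ is the constant map with value $U'$.

Finally, we determine when the receiver never needs the CSIT. Let $\rho=p_{S|V}(\cdot|V)$ be the receiver's posterior on the state, regarded as a random variable.

*Theorem 3:* Let $n_0=1$. In either setting, revealing $U$ to the receiver leaves the capacity of every channel unchanged if and only if

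$$S\to V\to U\qquad\text{and}\qquad\rho\to K\to U.\tag{20}$$

*Proof:* Let $\mathcal P'$ have CSIT $U$ and CSIR $(U,V)$. The stated property says that $\mathcal P$ dominates $\mathcal P'$. By Theorem 2, it suffices to treat the causal setting.

*Sufficiency*: Let $i(P,\rho)$ be the mutual information of the channel $\sum_s\rho(s)p(y|x,s)$ with input distribution $P$. By (17) and the first chain in (20),

$$C'(W)=\sum_up(u)\max_P\mathbb E[i(P,\rho)\mid U=u].$$

By the second chain, the maximizer can be chosen as a function of $K$. Since $K$ is a function of $V$, (17) shows that this rate is achievable with CSIT $K$ and CSIR $V$. Since $K$ is also a function of $U$, it is achievable with $\mathcal P$.

*Necessity*: Take $G$ as in (18), so that $G(U)$ is a function of $(K,G)$. The choice $A=S$ gives $H(S|V)\le H(S|U,V)$, which is the first chain.

For a conditional distribution $\kappa(a|s)$, call $\rho\mapsto H\big(\sum_s\rho(s)\kappa(\cdot|s)\big)$ an *entropy function*. Given $(V,G)$, the value $G(U)$ is known and the state has distribution $\rho$. By the first chain, the state also has distribution $\rho$ given $(U,V)$. Hence (18) reads

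$$\mathbb E\,\varphi_{G(U)}(\rho)\le\mathbb E\,\varphi_U(\rho)\tag{21}$$

for every family $(\varphi_u)$ of entropy functions.

We extend (21) to all families of functions. Adding a constant to any $\varphi_u$ changes both sides equally, since $G(U)$ and $U$ have the same distribution. Mixing conditional distributions with disjoint outputs gives any convex combination of entropy functions, plus a constant. The zero function is an entropy function. After a common rescaling, (21) therefore holds for nonnegative combinations.

Adding one common function to every $\varphi_u$ also changes both sides equally. We can cancel all negative coefficients in this way, so (21) holds on the linear span of the entropy functions.

This span contains every function on the finite range of $\rho$. To see this, choose $b(s)\in(0,1)$ so that the numbers $x(\rho)=\sum_s\rho(s)b(s)$ are distinct. For $0\le\tau\le1$, the binary choice $\kappa(1|s)=(1+\tau b(s))/2$ gives the entropy function

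$$h\Big(\frac{1+\tau x(\rho)}2\Big)=\log2-\sum_{k\ge1}\frac{\tau^{2k}x(\rho)^{2k}}{2k(2k-1)}.$$

A vector orthogonal to all these functions is orthogonal to $x(\rho)^{2k}$ for every $k\ge0$. By the Vandermonde determinant, it is zero.

Thus (21) holds for all families, including their negatives. It follows that $(\rho,G(U))$ and $(\rho,U)$ have the same distribution. Therefore

$$I(\rho;U)=I(\rho;G(U))\le I(\rho;K,G)=I(\rho;K).$$

Since $K$ is a function of $U$, this is the second chain. ∎

## VI. CONCLUSION

For two finite-alphabet CSI systems on the same state, we determined the worst-case capacity loss over all finite-alphabet block-memoryless channels, with causal or non-causal CSIT. The bound is achieved by a single converter that does not depend on the channel. The loss vanishes exactly under the convexity condition (15), which contains the Blackwell and less noisy orders and is strictly weaker than their combination. For block length one, the receiver never benefits from learning the CSIT exactly when the two Markov chains in (20) hold.
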